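# Learning from mixing processes at i.i.d. rates via jackknife conversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that weak dependence costs only a constant factor in sample size, whatever the estimator. Any square-integrable statistic of $m$ independent observations, with values in a Hilbert space, can be converted into a statistic of $O(\tau m)$ consecutive observations of a stationary process with mixing time $\tau$. Up to vanishing errors, the new statistic has the same mean and no larger variance, for all marginal distributions simultaneously. It suffices that the $\beta$- and $\rho$-mixing coefficients decay algebraically, with any exponent. Consequently, the i.i.d. rates of arbitrary tests, estimators, square-loss regression methods and realizable classification methods remain attainable. The blocking method needs of order $\tau m\log m$ observations under geometric mixing, and $m^{1+1/r}$ under algebraic mixing with exponent $r$. We also prove that neither mixing condition can be dropped, and that the result cannot be obtained by extracting an independent sample from the data.

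## 1 Introduction

Most guarantees in statistics and machine learning are proved for independent observations, while many datasets are time series. One would like to know how many dependent observations are worth one independent observation. The usual heuristic answer is the mixing time $\tau$: whatever can be learned from $m$ independent points should be learnable from a trajectory of length about $\tau m$.

The general tool for making this rigorous is blocking (Yu, 1994). Observations taken $d$ steps apart can be replaced by independent ones, at a cost of $m\beta_d$ in total variation. Making this cost small takes a trajectory of length about $\tau m\log m$ when $\beta_d$ decays geometrically, and $m^{1+1/r}$ when it decays like $d^{-r}$. Variants of this argument underlie the results of Mohri and Rostamizadeh (2010) and Agarwal and Duchi (2013). Our starting point is the work of Abélès, Clerico and Neu (2025), who recast blocking as online learning with delayed feedback. They obtain generalization bounds of order $\sqrt{\tau\log n/n}$ and $n^{-r/(2r+1)}$ in the two regimes, in place of $n^{-1/2}$.

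Such losses have been removed in a number of particular problems. Examples are empirical processes under bracketing conditions (Doukhan, Massart and Rio, 1995; Deb and Mukherjee, 2024), density estimation (Viennet, 1997), and least squares under moment-equivalence conditions (Ziemann and Tu, 2022; Ziemann et al., 2024). Each of these results analyzes a specific estimator and uses the structure of its model.

In this paper we prove the heuristic with no assumption on the model or on the form of the estimator. Our conversion takes a Hilbert-valued statistic of $m$ independent points as a black box. It returns a statistic of $48\tau m$ consecutive points with essentially the same mean and no larger variance (Theorem 2). In regression, the converted algorithm has an expected square loss no larger than that of the original, on every distribution, up to a remainder that is $o(1/m)$ when $r>1$. In estimation, every polynomial minimax rate is preserved for every $r>0$. To our knowledge, no black-box reduction with constant overhead was known, even for finite Markov chains.

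The conversion cannot work by producing an independent sample, because that requires the extra logarithm (Proposition 8). Instead, it evaluates the statistic on many subsamples and combines the values with signed weights. The weights cancel the interactions between neighboring observations while retaining the individual contribution of each observation.

Section 2 states the mixing assumption. Section 3 recalls the i.i.d. theory that we need, and then constructs the conversion. Section 4 derives guarantees for learning, estimation and testing. Section 5 shows which features of the result are necessary, and Section 6 discusses related work and limitations.

**Notation.** Sample spaces are standard Borel and all maps are measurable. Throughout, $\mathcal H$ is a real separable Hilbert space. For an $\mathcal H$-valued random variable $V$, we write $\|V\|_2^2=\mathbb E\|V\|^2$ and $\operatorname{sd}(V)=\|V-\mathbb EV\|_2$. Logarithms are natural unless indicated otherwise.

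## 2 Preliminaries

We observe $S_n=(Z_1,\dots,Z_n)$, a segment of a stationary process $(Z_t)_{t\in\mathbb Z}$ with values in $\mathcal Z$ and unknown marginal $\mu$. For a statistic $A:\mathcal Z^m\to\mathcal H$ designed for independent data, $\mathbb EA$, $\operatorname{sd}(A)$ and $\|A\|_2$ always refer to the law $\mu^m$.

For two random variables $X$ and $Y$, let $\beta(X,Y)$ be the total variation distance between their joint law and the product of their marginals. Let $\rho(X,Y)$ be the supremum of the correlations of $f(X)$ and $g(Y)$ over square-integrable real functions $f,g$. The mixing coefficients of the process are
$$\beta_d=\beta\big((Z_t)_{t\le0},(Z_t)_{t\ge d}\big),\qquad \rho_d=\rho\big((Z_t)_{t\le0},(Z_t)_{t\ge d}\big).$$
We will use the standard blocking inequality (Yu, 1994), which follows from the definition by induction. If $b$ groups of observations follow one another, with consecutive groups at distance at least $d$, then their joint law is within $(b-1)\beta_d$ of the product of their laws.

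In the following assumption, $c_0>0$ is an absolute constant, fixed in Section 3.2.

**Assumption 1.** *The integer $\tau\ge1$ satisfies*
$$\max\{\beta_{\tau k},\rho_{\tau k}\}\le c_0(\log k)^{-14}\qquad\text{for all integers }k\ge2 .$$

Any algebraic decay of the two coefficients gives a finite $\tau$. The uniform mixing coefficient $\varphi_d$ controls both, since $\beta_d\le\varphi_d$ and $\rho_d\le2\sqrt{\varphi_d}$ (see Bradley, 2005). In particular, a stationary Markov chain with total variation mixing time $t_{\rm mix}$ satisfies the assumption with $\tau=O(t_{\rm mix})$, whether or not it is reversible. So does any hidden Markov model driven by it. The learner is given $\tau$ and nothing else about the process.

## 3 Converting statistics via the jackknife

We first recall how averaging over subsamples acts on a statistic of independent data. We then state the main theorem and reduce it to a lemma about weakly dependent pairs. The construction behind that lemma is given in Section 3.3.

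### 3.1 Subsample averages for i.i.d. data

Averaging a statistic over permutations of its arguments preserves its mean and does not increase its variance. We may therefore work with symmetric statistics.

**Theorem 1** (Hoeffding, 1948; see also Efron and Stein, 1981). *Let $A$ be symmetric with $\|A\|_2<\infty$. There are symmetric kernels $A_k:\mathcal Z^k\to\mathcal H$, with $A_0=\mathbb EA$ and with $A_k$ integrating to zero in each argument for $k\ge1$, such that*
$$A(z_1,\dots,z_m)=\sum_{G\subseteq[m]}A_{|G|}(z_G)\qquad\mu^m\text{-a.e.}$$
*The terms are orthogonal. In particular, the numbers $v_k=\binom mk\|A_k\|_2^2$ satisfy $\sum_{k\ge1}v_k=\operatorname{sd}(A)^2$.*

We set $A_k=0$ for $k>m$. The average of $A$ over all $m$-subsets of $n$ independent points equals
$$\sum_{k=0}^m\frac{\binom mk}{\binom nk}\sum_{G\subseteq[n],\,|G|=k}A_k(Z_G).\tag{1}$$
Its part of degree $k$ has second moment
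$$v_k\binom mk\Big/\binom nk\le(m/n)^kv_k.\tag{2}$$
A small surplus of data thus damps the high degrees exponentially.

This average can fail completely on dependent data. Let $A$ indicate that its arguments are distinct, and let $\mu$ be non-atomic, so that $A=1$ almost surely. If the process repeats its last value with probability $1/2$ and $n=O(m)$, then almost every $m$-subset contains a repetition, and the average is close to zero. In general, the learner cannot even see which observations are responsible.

### 3.2 The conversion for mixing data

**Theorem 2.** *Fix integers $m\ge2$ and $\tau\ge1$, and a tolerance $\xi\in(0,1/10)$. Set*
$$n=48\tau m,\qquad M=\big\lceil c_0^{-1}(\log m)^{14}\log(2/\xi)\big\rceil .$$
*For every $A:\mathcal Z^m\to\mathcal H$ there is an explicit $\widetilde A:\mathcal Z^n\to\mathcal H$, depending only on $A$, $\tau$ and $\xi$, with the following property.*

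*For every process satisfying Assumption 1, the sample $S_n$ can be coupled with a sequence $S_n'$, not depending on $A$, such that*
$$\mathbb P(S_n\ne S_n')\le\zeta:=8M\beta_{\lceil\tau m/M\rceil},$$
*and, whenever $\|A\|_2\le1$,*
$$\big\|\mathbb E\widetilde A(S_n')-\mathbb EA\big\|\le\xi,\qquad \operatorname{sd}\big(\widetilde A(S_n')\big)\le\operatorname{sd}(A)+\xi .$$

The sample size does not depend on $\xi$. The term $\zeta$ is the error of blocking with only about $M$ blocks, and $M$ is polylogarithmic in $m$ when $\xi$ is polynomially small. By the bias–variance decomposition, the theorem gives
$$\|\widetilde A(S_n')-\theta\|_2\le\|A-\theta\|_2+\sqrt2\,\xi\qquad\text{for every }\theta\in\mathcal H.\tag{3}$$

The proof iterates the next lemma. It says that $N$ independent pairs, each with slightly dependent coordinates, are worth almost $2N$ independent points.

**Lemma 3.** *There is an absolute constant $\delta_0\in(0,1/10)$ for which the following holds. Let $0<\delta\le\delta_0$, $m\le2(1-\delta)N$ and $\delta^7N\ge1$. For every $A:\mathcal X^m\to\mathcal H$ there is a statistic $A^+:(\mathcal X^2)^N\to\mathcal H$ with this property. Suppose that $\Gamma$ is a law on $\mathcal X^2$ with both marginals equal to $\mu$, that its $\beta$- and $\rho$-coefficients are at most $\delta^7$, and that $\|A\|_2\le2$. Then, when $A^+$ is evaluated under $\Gamma^N$,*
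$$\|\mathbb EA^+-\mathbb EA\|\le e^{-\delta^7N},\qquad \operatorname{sd}(A^+)\le\operatorname{sd}(A)+e^{-\delta^7N}.$$

**Proof of Theorem 2.** Put $c_0=\delta_0^7/3^{14}$. If $M>m$, apply $A$ to every $\tau$-th observation and use the blocking inequality. Otherwise, choose the integer $L\ge0$ with $M\le m2^{-L}<2M$.

*Blocks.* Let $g_j=\tau\lceil2^{j/2}\rceil$. Starting from $C_0=\{0\}$ and $\ell_0=0$, define
$$C_j=C_{j-1}\cup(C_{j-1}+\ell_{j-1}+g_j),\qquad \ell_j=\max C_j=2\ell_{j-1}+g_j .$$
Then $\ell_j\le4\tau2^j$. Let $\mu_j$ be the law of $(Z_t)_{t\in C_j}$. By stationarity, $\mu_j$ is the law of a pair whose marginals both equal $\mu_{j-1}$. Set $\delta_j=\delta_0/j^2$. Since $j\le3\log\lceil2^{j/2}\rceil$, Assumption 1 bounds both coefficients of this pair by $\delta_j^7$.

*Iteration.* Let $m_0=m$ and $m_j=\lceil m_{j-1}/(2(1-\delta_j))\rceil$. As $\prod_j(1-\delta_j)^{-1}\le2$, we have
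$$m2^{-j}\le m_j\le2m2^{-j}+4.$$
Starting from $A^{(0)}=A$, define $A^{(j)}=(A^{(j-1)})^+$ by Lemma 3, with $\delta=\delta_j$ and $N=m_j$. Thus $A^{(j)}$ is a statistic of $m_j$ independent draws from $\mu_j$. For $1\le j\le L$ we have $j\le3\log m$, and so
$$\delta_j^7m_j\ge c_0(\log m)^{-14}M2^{L-j}\ge2^{L-j}\log(2/\xi)\ge1 .$$
The errors $e^{-\delta_j^7m_j}$ therefore sum to at most $\xi$. By induction, $\|A^{(j)}\|_2\le1+\sqrt2\,\xi\le2$, so the lemma applies at every step. It follows that $A^{(L)}$ satisfies the two claimed moment bounds under $\mu_L^{m_L}$.

*Placement.* Lay out $m_L\le8M$ translates of $C_L$, with consecutive translates at distance $\tau2^{L+1}>\tau m/M$. They fit into $m_L\cdot6\tau2^L\le48\tau m$ time steps. Let $\widetilde A$ apply $A^{(L)}$ to these blocks. By the blocking inequality, the blocks can be coupled with independent draws from $\mu_L$ so that they all agree with probability at least $1-\zeta$. Substituting these draws into $S_n$ defines $S_n'$. ∎

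### 3.3 A jackknife for weakly dependent pairs

We now construct $A^+$. Here and in Appendix A.1, $C$ denotes absolute constants, and $\delta_0$ is taken small enough in terms of them. Since $\delta^6N\ge1/\delta$, constant factors can be absorbed into the exponentials. Set
$$k_0=\lfloor\delta^3N\rfloor,\qquad q=\lfloor\delta^5N\rfloor,\qquad h=\lfloor\delta^6N\rfloor .$$

Symmetrize $A$. Write the data as $X_1,\dots,X_{2N}$, where pair $i$ consists of the indices $2i-1$ and $2i$. For $I\subseteq[2N]$ with $|I|\le k_0$, let $U_I$ be the average of $A$ over all $m$-subsets of the points outside $I$.

We encode the deletion of point $s$ by a formal variable $e_s$, and let
$$D_i=(1-e_{2i-1})(1-e_{2i}).$$
This second difference measures the interaction within pair $i$. Removing all such interactions corresponds to the polynomial $\prod_i(1-D_i)$. Each of its monomials deletes at least half of the data, so we truncate it. For a set $F\subseteq[N]$ of at most $2h$ *flagged* pairs, define
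$$Q_F=\prod_{i\in F}(1-D_i)\sum_{\substack{J\subseteq[N]\setminus F\\|J|\le q}}(-1)^{|J|}\prod_{i\in J}D_i=:\sum_Iw_F(I)\prod_{s\in I}e_s ,$$
and let
$$T_F=\sum_Iw_F(I)\,U_I .$$
Every $I$ with $w_F(I)\ne0$ meets every flagged pair, and has size at most $4h+2q\le k_0$. Moreover,
$$\sum_I|w_F(I)|\le4^{2h+q}\sum_{j\le q}\binom Nj\le e^{C\delta^5\log(1/\delta)N}.\tag{4}$$

The learner does not know which pairs to flag, and chooses the flags that give the most stable value. Let $\widehat F$ be the first minimizer, among sets of size at most $h$, of
$$\operatorname{osc}(F)=\max_{F'\supseteq F,\ |F'|\le2h}\|T_{F'}-T_F\|.$$
Finally, set $A^+=\Pi T_{\widehat F}$, where $\Pi$ is the projection onto the centered ball of radius $R=e^{\delta^6N/4}$.

For the analysis, let $\mathbb P_F$ be the law under which the pairs are independent, those in $F$ have law $\Gamma$, and the others have law $\mu^2$. The key fact is that all the statistics $T_F$ approximate one unbiased statistic, with exponential accuracy.

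**Lemma 4** (proved in Appendix A.1). *Under the hypotheses of Lemma 3, there is a function $V$ of the data, depending on $\mu$ but not on $F$, such that:*

1. *under $\Gamma^N$, we have $\mathbb EV=\mathbb EA$ and $\operatorname{sd}(V)\le\operatorname{sd}(A)$;*
2. *for every $F$ with $|F|\le2h$, we have $\mathbb E_F\|T_F-V\|^2\le e^{-\delta^5N}$.*

**Proof of Lemma 3.** Write $\Gamma$ as the sum of $\Gamma\wedge\mu^2$ and a remainder of mass at most $\delta^7$. On an enlarged probability space, let $B$ be the set of pairs drawn from the remainder. Its size is binomial, so
$$\mathbb P(|B|>h)\le\Big(\frac{eN\delta^7}{h+1}\Big)^{h+1}\le e^{-\delta^6N}.$$
For each fixed $F$, the law of the data restricted to the event $\{B\subseteq F\}$ is at most $\mathbb P_F$ as a measure.

Let $\Delta$ be the maximum of $\|T_F-V\|$ over all $F\supseteq B$ with $|F|\le2h$, and let $\Delta=0$ if there is no such $F$. Lemma 4 gives
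$$\mathbb E\Delta^2\le\sum_{|F|\le2h}\mathbb E_F\|T_F-V\|^2\le e^{C\delta^6\log(1/\delta)N}e^{-\delta^5N}\le e^{-\delta^5N/2}.$$
If $|B|\le h$, then $\operatorname{osc}(\widehat F)\le\operatorname{osc}(B)\le2\Delta$. Passing through $\widehat F\cup B$, we get
$$\|T_{\widehat F}-V\|\le\|T_{\widehat F}-T_{\widehat F\cup B}\|+\|T_{\widehat F\cup B}-V\|\le3\Delta .$$
Since $\Pi$ is a contraction with values in a ball of radius $R$,
$$\|A^+-\Pi V\|_2\le3e^{-\delta^5N/4}+2Re^{-\delta^6N/2}\le5/R .$$
Also $\operatorname{sd}(\Pi V)\le\operatorname{sd}(V)$, and $\|\mathbb E\Pi V-\mathbb EV\|\le\|V\|_2^2/R\le4/R$. Both claims follow, because $9/R\le e^{-\delta^7N}$. ∎

## 4 New guarantees for non-i.i.d. data

We first evaluate the remainders in Theorem 2 in the two standard regimes, and then apply the theorem to learning and estimation.

### 4.1 Geometric and algebraic mixing

Call a process *geometrically mixing* if $\max\{\beta_d,\rho_d\}\le C_1e^{-d/\tau_0}$ with $\tau_0\ge1$. Assumption 1 then holds for some $\tau\ge\tau_0$ with $\tau=O(\tau_0)$. Taking $\xi=e^{-\sqrt m}/20$ gives
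$$n=O(\tau_0m),\qquad\xi+\zeta=O\big(e^{-m^{1/3}}\big),\tag{5}$$
with constants depending only on $C_1$.

Call a process *algebraically mixing* if $\max\{\beta_d,\rho_d\}\le C_1d^{-r}$ with $r>0$. Then $\tau$ can be chosen in terms of $C_1$ and $r$. Taking $\xi=1/(20m^2)$ gives
$$n=O(m),\qquad\zeta=O\big(m^{-r}(\log m)^{15(1+r)}\big),\tag{6}$$
with constants depending only on $C_1$ and $r$.

### 4.2 Supervised learning

Let $Z=(X,Y)$, with $Y$ in the unit ball of $\mathcal H$. The test error of a predictor $f$ is $\mathcal L(f)=\mathbb E\|f(X')-Y'\|^2$, where $(X',Y')\sim\mu$ is independent of the training data.

**Corollary 5.** *Let $\mathcal A$ be any algorithm mapping $m$ examples to a predictor with values in the unit ball. There is an algorithm $\widetilde{\mathcal A}$ using $n=48\tau m$ examples such that, for every process satisfying Assumption 1,*
$$\mathbb E\,\mathcal L\big(\widetilde{\mathcal A}(S_n)\big)\le\mathbb E_{S\sim\mu^m}\mathcal L\big(\mathcal A(S)\big)+6\xi+4\zeta .$$

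**Proof.** Averaging over any internal randomness of $\mathcal A$ can only reduce its loss. For each $x$, convert the statistic $S\mapsto\mathcal A(S)(x)$ and project the result onto the unit ball. The conversion uses finitely many continuous operations and comparisons, so the result is jointly measurable. Apply (3) with $\theta=y$, square, and integrate over $(x,y)\sim\mu$. This gives the bound for $S_n'$ with remainder $4\sqrt2\,\xi+2\xi^2\le6\xi$. Returning to $S_n$ costs at most $4\zeta$. ∎

The leading constant is one and the comparison holds for each $\mu$. Hence exact oracle inequalities, fast rates and adaptive guarantees in expectation are all preserved, also under misspecification. The remainder is $o(1/m)$ under geometric mixing, and under algebraic mixing with $r>1$.

For classification with countably many labels, encode the labels as orthonormal vectors and predict the nearest one. The square loss of a classifier is twice its error probability, and a rounding error forces a square loss of at least $1/2$. The converted classifier therefore errs with probability at most four times that of the original, plus $O(\xi+\zeta)$. In the regimes just named, this transfers realizable-case rates, including those of multiclass and partial concept classes for which uniform convergence fails.

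### 4.3 Estimation and testing

Repeating the conversion a bounded number of times makes the remainder negligible for every $r>0$.

**Corollary 6** (proved in Appendix A.2). *For all $C_1,r,s>0$ there is an integer $K$ with the following property. For every $m\ge2$ and every statistic $A$ of $m$ points with values in the unit ball, there is a statistic $\widehat A$ of $Km$ points such that*
$$\mathbb E\|\widehat A(S_{Km})-\theta\|^2\le72\,\mathbb E\|A-\theta\|^2+Km^{-s}$$
*for every algebraically mixing process with constants $C_1,r$ and every $\theta$ in the unit ball.*

Consider any family of marginals and any bounded Hilbert-valued parameter $\theta(\mu)$. If the i.i.d. minimax mean squared error is of order $n^{-a}(\log n)^b$, then the minimax error over algebraically mixing processes has the same order. The lower bound holds because i.i.d. sequences are among these processes. This covers real functionals, Euclidean parameters, and densities in Hellinger distance.

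Tests correspond to $\theta(\mu)\in\{0,1\}$. By (3) and (5), a test with constant error probability and i.i.d. sample complexity $m$ yields a test using $O(t_{\rm mix}m)$ steps of any stationary Markov chain.

The logarithm saved can be decisive. The entropy of a distribution on $k$ symbols can be estimated to constant accuracy from $O(k/\log k)$ independent draws (Valiant and Valiant, 2011). Blocking turns this into $O(t_{\rm mix}k)$ steps, whereas Theorem 2 gives $O(t_{\rm mix}k/\log k)$.

## 5 Limits of conversions

The factor $\tau$ is necessary. Consider the chain that draws a fresh point from $\mu$ with probability $1/\tau_0$, and otherwise stays in place. It is geometrically mixing, and $n$ of its steps can be generated from about $n/\tau_0$ independent draws.

Both mixing coefficients are also needed, already for binary testing. The proofs for this section are in Appendix A.3.

**Proposition 7.**

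1. *For all integers $m,\ell\ge2$, there is a stationary binary process with $\beta_d\le(2/m)\mathbf 1\{d<\ell\}$ whose marginal can be distinguished from the point mass at zero using $3m$ independent draws, with error at most $e^{-3}$. Yet the law of $S_n$ is within $(n+\ell)/(m\ell)$ of that of the all-zero sequence in total variation.*
2. *For every $n$, there is a testing problem about the marginal that can be solved from two independent draws with error at most $0.01$. Yet every test based on $S_n$ has error at least $0.49$ for some process with $\rho_d\le2^{-d}$.*

In the first part, $\ell=\lceil\log m\rceil$ gives $\beta_d\le2e^{-d}$, and $\ell=\lceil m^{1/r}\rceil$ gives $\beta_d\le2d^{-r}$. Under $\beta$-mixing alone, the blocking costs $m\log m$ and $m^{1+1/r}$ are therefore unavoidable.

Finally, Theorem 2 cannot be proved by first turning the trajectory into an independent sample.

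**Proposition 8.** *Let $m\ge2$. Suppose that a randomized map sends $S_n$ to an $m$-tuple whose law is within $1/2$ of $\mu^m$ in total variation, for every stationary Markov chain on a finite subset of $[0,1]$ with $\max\{\beta_d,\rho_d\}\le2^{-d}$. Then $n\ge(m-1)\log_2(m-1)$.*

## 6 Conclusion

We have shown that, for estimation in Hilbert norms, testing and square-loss prediction, a trajectory of length $n$ is worth a constant multiple of $n/\tau$ independent observations. We close by placing the result and its proof among earlier work.

Abélès, Clerico and Neu (2025) assume mixing only at the level of expected losses, which is weaker than our assumption. They bound the generalization gap of an unmodified algorithm. We modify the algorithm, and in exchange need no regret bound or complexity measure and lose nothing in the rate. Ziemann et al. (2024) obtain sharper leading terms for least squares over particular classes, whereas Corollary 5 applies to every regression method. The maximum of the $\beta$- and $\rho$-coefficients also appears in the localized bounds of Deb and Mukherjee (2024).

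Several ingredients of the proof are classical. Signed combinations of deleted-sample statistics go back to Quenouille (1956), and truncated inclusion–exclusion to Brun and Bonferroni. Doubling arguments for $\rho$-mixing sums are due to Ibragimov (1975), and the Cantor-like blocks follow Merlevède, Peligrad and Rio (2009). Our selection of flags resembles the resilience criterion of Steinhardt, Charikar and Valiant (2018). The classical theory of U-statistics under mixing (Yoshihara, 1976) concerns kernels of fixed order. The new step is Lemma 4, which handles an arbitrary kernel whose order is almost the whole sample size.

The result has limitations. The conversion takes exponential time, and its absolute constants are far from practical. The converted predictor may lie outside the original hypothesis class. For the zero-one loss we lose a factor of four in risk, so agnostic excess-risk bounds for classification are not covered. It remains open whether these bounds transfer with constant overhead, and whether an efficient conversion exists.

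## Appendix A. Omitted proofs

### A.1 Proof of Lemma 4

Put $\kappa=\delta^3$ and $p_k=\binom mk/\binom{2N}k\le(1-\delta)^k$. Recall that $\sum_{k\ge0}v_k\le4$. For $G\subseteq[2N]$, let $\pi(G)$ be the number of complete pairs contained in $G$.

**Step 1: a second-moment inequality.** Let $F\subseteq[N]$ be arbitrary. Suppose that the real coefficients $a(G)$ vanish whenever $G$ contains a complete pair from $F$. If $f(G)$ is the number of pairs in $F$ that meet $G$, then
$$\mathbb E_F\Big\|\sum_Ga(G)A_{|G|}(X_G)\Big\|^2\le\sum_G(1+\delta^7)^{f(G)}a(G)^2\|A_{|G|}\|_2^2 .\tag{7}$$

To see this, let $(X,Y)\sim\Gamma$, let $c$ be a constant, and let $u,u'\in L^2(\mu)$ be centered. The bound on the maximal correlation gives
$$\mathbb E\big(c+u(X)+u'(Y)\big)^2\le c^2+(1+\delta^7)\big(\|u\|_2^2+\|u'\|_2^2\big).$$
So $(c,u,u')\mapsto c+u(X)+u'(Y)$ is a contraction from the Hilbert space whose squared norm is the right-hand side. For a pair with law $\mu^2$, summing the four Hoeffding components is an isometry. The tensor product of these $N$ maps with the identity of $\mathcal H$ is a contraction, which is (7).

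**Step 2: high degrees.** Now fix $F$ with $|F|\le2h$. If $w_F(I)\ne0$, then $I$ meets every flagged pair. The points outside $I$ are thus i.i.d. under $\mathbb P_F$, and (1) applies to $U_I$.

Write $T_F=T_F^{\rm low}+T_F^{\rm high}$, collecting the degrees $k\le k_0$ and $k>k_0$ respectively. Since $|I|\le\delta N$, we have $m/(2N-|I|)\le1-\delta/2$. By (2), (4) and the triangle inequality,
$$\big(\mathbb E_F\|T_F^{\rm high}\|^2\big)^{1/2}\le2e^{C\delta^5\log(1/\delta)N}(1-\delta/2)^{(k_0+1)/2}\le e^{-\delta^4N/8}.\tag{8}$$

**Step 3: the coefficients in low degrees.** By (1),
$$T_F^{\rm low}=\sum_{|G|\le k_0}p_{|G|}\,c_F(G)\,A_{|G|}(X_G),$$
where, for $|G|=k$,
$$c_F(G)=\sum_{I:\,I\cap G=\emptyset}w_F(I)\,\frac{\binom{2N}k}{\binom{2N-|I|}k}.$$
Write $x^{(a)}$ for the rising factorial and $(x)_a$ for the falling factorial. For $i,k\le k_0$, the Chu–Vandermonde identity gives
$$\frac{\binom{2N}k}{\binom{2N-i}k}=\frac{(2N)_i}{(2N-k)_i}=\sum_{a=0}^i\binom ia\frac{k^{(a)}}{(2N-k)_a}.\tag{9}$$

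Define a linear functional $\Lambda_k$ on polynomials in $t$ by $\Lambda_k(t^a)=k^{(a)}/(2N-k)_a$ for $a\le k_0$, and $\Lambda_k(t^a)=0$ for $a>k_0$. Then (9) equals $\Lambda_k((1+t)^i)$. For $a\le k_0$,
$$0\le\Lambda_k(t^a)\le k^{(a)}/N^a\le(2\kappa)^a.\tag{10}$$
For $P=\sum_aP_at^a$, set $|P|_*=\sum_a|P_a|(2\kappa)^a$. This norm is submultiplicative, and $|\Lambda_k(P)|\le|P|_*$.

It follows that $c_F(G)$ is obtained by substituting $e_s=0$ for $s\in G$ and $e_s=1+t$ for $s\notin G$ in $Q_F$, and then applying $\Lambda_k$. Under this substitution, $D_i$ becomes
$$d_i=\begin{cases}1&\text{if both points of pair }i\text{ lie in }G,\\-t&\text{if exactly one does},\\t^2&\text{if neither does}.\end{cases}$$

Define the untruncated coefficient
$$c(G)=\Lambda_k\Big(\prod_{i=1}^N(1-d_i)\Big).$$
It does not depend on $F$. It vanishes if $\pi(G)\ge1$, and otherwise equals
$$\gamma_k:=\Lambda_k\big((1+t)^k(1-t^2)^{N-k}\big).$$
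The terms omitted from $Q_F$ have $|J|\ge q+1$. Therefore
$$\begin{aligned}|c_F(G)-c(G)|&\le\prod_{i\in F}(1+|d_i|_*)\sum_{\substack{J\subseteq[N]\setminus F\\|J|>q}}\prod_{i\in J}|d_i|_*\\&\le2^{-q-1}\prod_{i=1}^N(1+2|d_i|_*)\\&\le2^{-\delta^5N}\,3^{\pi(G)}e^{12\kappa^2N}.\end{aligned}\tag{11}$$
The last step uses that at most $\kappa N$ of the factors equal $1+4\kappa$, and at most $N$ equal $1+8\kappa^2$.

**Step 4: the unbiased statistic.** Define
$$V=\sum_{|G|\le k_0}p_{|G|}\,c(G)\,A_{|G|}(X_G).$$
Only sets without complete pairs contribute, and for these $X_G$ has law $\mu^{|G|}$ under $\Gamma^N$. Since $p_0=\gamma_0=1$, we get $\mathbb EV=\mathbb EA$.

For $1\le k\le k_0$ and $a+2b\le k_0$, we have $k^{(a+2b)}\le k^{(a+b)}(2\kappa N)^b$. Using (10),
$$|\gamma_k|\le\sum_{a+2b\le k_0}\frac{k^a}{a!}\frac{N^b}{b!}\frac{k^{(a+2b)}}{N^{a+2b}}\le\sum_{a,b\ge0}\frac{k^{(a+b)}\kappa^a(2\kappa)^b}{a!\,b!}=(1-3\kappa)^{-k}.$$
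Apply (7) with $F=[N]$ to $V-\mathbb EA$, and note that $p_k^2\binom{2N}k\|A_k\|_2^2=p_kv_k$. This gives
$$\operatorname{sd}(V)^2\le\sum_{k\ge1}\left(\frac{(1+\delta^7)(1-\delta)}{(1-3\delta^3)^2}\right)^kv_k\le\operatorname{sd}(A)^2,$$
which proves the first claim.

**Step 5: the error in low degrees.** Let $G$ be a uniformly random $k$-subset of $[2N]$, with $k\le k_0$. It contains $j$ specified pairs with probability at most $(k/2N)^{2j}$. Expanding $9^{\pi(G)}=(1+8)^{\pi(G)}$, we find
$$\mathbb E\,9^{\pi(G)}\le\big(1+8(k/2N)^2\big)^N\le e^{2\kappa^2N}.$$
Both $c_F(G)$ and $c(G)$ vanish when $G$ contains a flagged pair. Hence (7) applies to their difference, with $f(G)\le2h$. By (11),
$$\mathbb E_F\|T_F^{\rm low}-V\|^2\le2^{2h}\,4^{-\delta^5N}e^{26\kappa^2N}\sum_kp_kv_k\le4^{-\delta^5N}e^{C\delta^6N}.$$
Since $\log4>1$, this and (8) prove the second claim when $\delta_0$ is small enough. ∎

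### A.2 Proof of Corollary 6

Use Theorem 2 with $\xi=m^{-s}/20$, so that $2\zeta+\rho_m=O(m^{-r/2})$. Let $L=\lceil2s/r\rceil$. Evaluate $\widetilde A$ on $2^{L+1}-1$ segments, with consecutive segments at distance $m$, and project each result onto the unit ball. Let $\widehat A$ be the estimate that is the center of the smallest ball containing a majority of the estimates.

Let $W\le2$ be the median of the distances from the estimates to $\theta$. The selected ball has radius at most $2W$ and contains an estimate within $W$ of $\theta$. Hence $\|\widehat A-\theta\|\le3W$.

Fix $u>0$ and let $P_u=\mathbb P(\|\widetilde A(S_n')-\theta\|>u)$. Each estimate has error above $u$ with probability at most $P_u+\zeta$. If $P_u\ge\zeta$, Markov's inequality gives $\mathbb P(W>u)\le4P_u$.

Suppose instead that $P_u<\zeta$. Let $a_j$ be the largest probability that $2^j$ specified estimates all have error above $u$, so that $a_0\le2\zeta$. Splitting these estimates into an earlier and a later half gives
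$$a_j\le a_{j-1}^2+\rho_ma_{j-1}\le(2\zeta+\rho_m)a_{j-1}.$$
A union bound over the possible majorities yields $\mathbb P(W>u)=O\big((2\zeta+\rho_m)^L\big)=O(m^{-s})$.

Integrating over $u\in(0,2)$ and using (3), we obtain
$$\mathbb EW^2\le4\|\widetilde A(S_n')-\theta\|_2^2+O(m^{-s})\le8\|A-\theta\|_2^2+O(m^{-s}).$$
Multiplying by nine finishes the proof. ∎

### A.3 Proofs of Propositions 7 and 8

**Proposition 7, part 1.** Let $(E_t)$ be i.i.d. Bernoulli variables with mean $p=1/(m\ell)$, and set $Z_t=\max\{E_t,\dots,E_{t-\ell+1}\}$. The past and the future at distance $d$ share $(\ell-d)_+$ of the variables $E_t$. Replacing these by independent copies in the future shows that $\beta_d\le2p(\ell-d)_+$.

A sample of $3m$ independent draws from the marginal consists only of zeros with probability $(1-p)^{3m\ell}\le e^{-3}$. On the other hand, $S_n$ contains a one with probability at most $(n+\ell)p$. ∎

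**Proposition 7, part 2.** Let $(X_t)$ be the stationary chain on $\{0,1\}^K$ that independently redraws each coordinate with probability $1/2$ at each step. Its maximal correlation at lag $d$ is $2^{-d}$.

Call two vertices *far* if they agree in at most a fraction $1/2+2^{-n-1}$ of the coordinates. For large $K$, two independent uniform vertices are far with probability at least $0.99$. Also, with probability at least $0.99$, no two of $X_1,\dots,X_n$ are far.

Given a bit $b$, choose for each far pair $\{u,v\}$ two bits $\sigma(u,v)$ and $\sigma(v,u)$ whose sum modulo two is $b$. The observation $Z_t$ consists of $X_t$ and all the bits $\sigma(X_t,\cdot)$. Two observations at far vertices determine $b$.

Now choose the bits uniformly subject to the constraints, independently across far pairs. On a trajectory with no far pair, the observed bits have the same law for $b=0$ and $b=1$. The error of any test, averaged over $b$ and $\sigma$, is therefore at least $0.495$. ∎

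**Proposition 8.** Take $K^2$ states, divided into $K$ groups of size $K$, and name the states by independent uniform points of $[0,1]$. At each step the chain tosses a fair coin. On heads it draws a uniform state from its current group, and on tails it draws a uniform state from the whole space. The uniform law $\mu$ is stationary, and $\max\{\beta_d,\rho_d\}\le2^{-d}$.

Let $K\to\infty$ with $m$ and $n$ fixed. A sample from $\mu^m$ lies in $m$ distinct groups with probability $1-o(1)$. The output of the map must therefore do so with probability at least $1/2-o(1)$.

With probability $1-o(1)$, the chain visits $n$ distinct states. The observations then coincide with an i.i.d. uniform sequence that is independent of the coins. Almost surely, a point that was not observed is not the name of a state. To succeed, the map must thus select times $t_1<\dots<t_m$, independently of the coins, such that tails occurs in every gap. By Jensen's inequality, this has probability
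$$\prod_{i<m}\big(1-2^{-(t_{i+1}-t_i)}\big)\le\exp\big(-(m-1)2^{-n/(m-1)}\big).$$
The right-hand side must be at least $1/2$. Hence $(m-1)2^{-n/(m-1)}\le\log2<1$, which gives the claim. ∎
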